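# A Perceptron-like Algorithm for Online Learning of Single Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single index model labels an instance by applying an unknown monotone Lipschitz link to an unknown linear score. Kalai and Sastry (2009) learned such models in the batch setting with their Isotron algorithm and asked for an online counterpart. We give one by treating the problem as large margin ranking and using a self-bounding surrogate, as in the ranking perceptron of Chaudhuri and Tewari (2015). On any noise-free sequence, our algorithm has cumulative squared loss at most $4L^2$ after the first round. Here $L$ is the product of the Lipschitz constant, the norm of the weight vector and the diameter of the data. This analogue of Novikoff's theorem depends on neither the horizon nor the dimension. The algorithm has no parameters, can be kernelized, and uses $O(d\log t)$ operations in round $t$. We also determine the minimax loss in every dimension up to a constant factor. For noisy labels, a second algorithm built from known calibration techniques attains the usual square root rate up to a logarithmic factor.

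## 1. Introduction

In a single index model (SIM), the label of an instance $x$ is $u(\langle w_\star,x\rangle)$. Both the vector $w_\star$ and the nondecreasing Lipschitz link $u$ are unknown. Linear regression, generalized linear models and classification with a margin are special cases.

When the link is known and there is no noise, perceptron-like updates have finite cumulative loss in any dimension (Novikoff, 1962; Helmbold et al., 1999). The Isotron handles an unknown link by alternating such updates with isotonic regression on a batch of data. Its authors asked whether it has an online variant. Rakhlin et al. (2015) took up this question for the noise-free, or *idealized*, SIM problem. They proved that regret $\tilde O(\sqrt T)$ over $T$ rounds is possible, but their proof gives no efficient algorithm. To our knowledge, no bound independent of both horizon and dimension was known, even for inefficient algorithms.

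Our starting point is the ranking perceptron of Chaudhuri and Tewari (2015). They choose a weighted large margin ranking surrogate after seeing the learner's move. The surrogate bounds both the target loss and its own squared gradient, and this gives finite loss on separable data. The idea suits SIMs because a monotone link does not change a ranking. The obstacle is that we must predict labels, and a correct ranking does not determine them. Our contributions are as follows.

- We introduce a self-bounding surrogate that ranks each new instance against an interpolated reference point. The true model does not always rank this pair with the required margin. We prove that its cumulative surrogate loss is nevertheless bounded by a constant (Lemma 3).
- We obtain an efficient online algorithm for idealized SIMs with finite cumulative loss (Theorem 4). Consequences include an optimal batch rate and a loss bound for ordinal regression that is free of the number of ranks.
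- We show that the minimax loss in dimension $d$ is $\Theta(d\log(1+B^2/d))$, for instances in the unit ball and $\|w_\star\|_2\le B$ (Theorem 7).
- We give a second algorithm for noisy or misspecified labels (Theorem 8). Its bound is not horizon-free.

Section 2 defines the problem and Section 3 reviews the perceptron argument. Sections 4 and 5 present the surrogate and the main algorithm. Section 6 gives the minimax bound, Section 7 treats noise, and Section 8 discusses related work.

## 2. Problem Definition

In round $t$, the learner receives $x_t\in\mathbb R^d$, predicts $p_t\in\mathbb R$, and then sees $y_t$. Its error is $e_t=y_t-p_t$ and its loss is $e_t^2$. Instances may be chosen adaptively.

In the idealized SIM problem, $y_t=u(\langle w_\star,x_t\rangle)$ for a nondecreasing Lipschitz $u$. We absorb the Lipschitz constant into $w_\star$, so that $u$ is $1$-Lipschitz. Then
$$y_i>y_j\quad\Longrightarrow\quad\langle w_\star,x_i-x_j\rangle\ge y_i-y_j.\tag{1}$$
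In other words, $w_\star$ ranks the instances perfectly, with a margin equal to the difference in relevance. Our main theorem uses only (1).

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We assume that $\Phi=\frac12\|\cdot\|^2$ is $\beta$-smooth:
$$\Phi(v+z)\le\Phi(v)+\langle\nabla\Phi(v),z\rangle+\tfrac\beta2\|z\|^2 .$$
Taking $v=0$ shows that $\beta\ge1$. The main case is the Euclidean norm, where $\beta=1$ and $\nabla\Phi(v)=v$. For the $\ell_q$ norm with $q\ge2$, one may take $\beta=q-1$ (see Shalev-Shwartz, 2011).

We write
$$\Delta=\max_{i,j}\|x_i-x_j\|,\qquad Y=\max_{i,j}|y_i-y_j|,\qquad L=\sqrt\beta\,\|w_\star\|_*\Delta .$$
By (1), $Y\le L$. Our main algorithm is told none of these three quantities.

## 3. Perceptron with a Self-Bounding Surrogate

We first state the perceptron argument in the form we need. It is a linearized version of the argument of Chaudhuri and Tewari, written for general norms as in Grove et al. (2001).

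**Lemma 1.** *Let $v_1=0$ and $v_{t+1}=v_t+z_t$. Suppose that $\langle\nabla\Phi(v_t),z_t\rangle\le0$ and $\|z_t\|^2\le G^2\ell_t$ for all $t$. Then, for every $w$,*
$$\sum_{t=1}^T\langle w,z_t\rangle\le\sqrt\beta\,\|w\|_*\,G\sqrt{\sum_{t=1}^T\ell_t}.$$

*Proof.* Smoothness gives $\Phi(v_{t+1})\le\Phi(v_t)+\frac\beta2G^2\ell_t$. Hence $\|v_{T+1}\|^2\le\beta G^2\sum_t\ell_t$. The sum to be bounded equals $\langle w,v_{T+1}\rangle\le\|w\|_*\|v_{T+1}\|$. ∎

Define the surrogate $f_t(w)=\ell_t-\langle w,z_t\rangle$ and put $S=\sum_t\ell_t$. The lemma then reads
$$S\le\sum_tf_t(w)+\sqrt\beta\,\|w\|_*G\sqrt S.\tag{2}$$
So $S$ is bounded whenever some $w$ has cumulative surrogate loss bounded above.

## 4. A Ranking Surrogate for Single Index Models

### 4.1 The Reference List

The learner keeps a list $(a_0,b_0),\dots,(a_m,b_m)$ in $\mathbb R^d\times\mathbb R$ with two properties:

- $b_0\le b_1\le\dots\le b_m$;
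- each $a_i$ is a convex combination of past instances whose label is exactly $b_i$.

Inequality (1) is linear in each instance. It therefore also holds between two entries, and between an entry and an example.

Given a weight vector $w$ and an instance $x$, let $s=\langle w,x\rangle$. We select a *bracket* of two entries $(a,b),(a',b')$ and a number $\lambda\in[0,1]$, using the first rule that applies.

1. **Top.** If $s\ge\langle w,a_m\rangle$, both entries are $(a_m,b_m)$, and $\lambda=0$.
2. **Bottom.** If $s\le\langle w,a_0\rangle$, both entries are $(a_0,b_0)$, and $\lambda=0$.
3. **Interior.** Otherwise, take an entry $(a,b)$ and its successor $(a',b')$ with $\langle w,a\rangle<s\le\langle w,a'\rangle$. Set $\lambda=(s-\langle w,a\rangle)/\langle w,a'-a\rangle$.

An interior bracket is found by bisection, keeping indices $i<j$ with $\langle w,a_i\rangle<s\le\langle w,a_j\rangle$. This works even if $w$ ranks the list incorrectly.

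The *reference point* and the prediction are
$$\bar x=(1-\lambda)a+\lambda a',\qquad p=(1-\lambda)b+\lambda b'.\tag{3}$$

Once the label $y$ is revealed, the list changes in two situations only.

**Extension.** Suppose the bracket is Top and $y>b_m$, or it is Bottom and $y<b_0$. Then we attach $(x,y)$ at that end of the list. We call this an *extension round*, and we call all other rounds *ordinary*.

**Insertion.** Suppose $b<b'$ and $b\le y\le b'$. Then we insert $(\tilde a,y)$ between the two bracket entries, where
$$\tilde a=\begin{cases}x&\text{if }b<y<b',\\ (1-\lambda)x+\lambda a'&\text{if }y=b',\\ (1-\lambda)a+\lambda x&\text{if }y=b.\end{cases}\tag{4}$$

Both operations preserve the two properties of the list. Ties need the separate treatment in (4) because equal labels say nothing about the order of the true scores.

### 4.2 Properties of the Surrogate

In an ordinary round, define
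$$z_t=e_t(x_t-\bar x_t),\qquad f_t(w)=e_t^2-\langle w,z_t\rangle=|e_t|\Big(|e_t|-\operatorname{sign}(e_t)\langle w,x_t-\bar x_t\rangle\Big).$$
This is the linear part of a weighted pairwise hinge loss. It asks that $x_t$ be ranked on the correct side of $\bar x_t$ with margin $|e_t|$. The pair, the weight and the margin all depend on the learner's move.

**Lemma 2.** *Suppose the bracket of an ordinary round is selected using $w_t$. Then $\langle w_t,z_t\rangle\le0$, and*
$$\|z_t\|^2\le\Delta^2e_t^2\le\Delta^2f_t(w_t).$$

*Proof.* For an interior bracket, $\langle w_t,x_t-\bar x_t\rangle=0$ by the choice of $\lambda$. For a Top bracket this inner product is nonnegative, and $e_t\le0$ because the round is ordinary. Bottom is symmetric. Hence $\langle w_t,z_t\rangle\le0$, and so $f_t(w_t)\ge e_t^2$. Finally, $\bar x_t$ is a convex combination of instances, so $\|x_t-\bar x_t\|\le\Delta$. ∎

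The link need not be linear between $a$ and $a'$. So $(\bar x_t,p_t)$ need not be a correctly labeled example, and $f_t(w_\star)$ can be positive. The next lemma shows that the refinement of the list pays for this.

**Lemma 3.** *Suppose (1) holds and the list starts as the single entry $(x_1,y_1)$. Whatever weight vectors are used to select the brackets,*
$$\sum_{t\text{ ordinary}}f_t(w_\star)\le YL .$$

*Proof.* Define the potential
$$P=\sum_{i=1}^m(b_i-b_{i-1})\,\langle w_\star,a_i-a_{i-1}\rangle .$$
Initially $P=0$, and $P\ge0$ always holds by (1). We claim that, in an ordinary round,
$$f_t(w_\star)\le P_{\rm old}-P_{\rm new}.\tag{5}$$
We drop the subscript $t$ and distinguish four cases.

**Case 1: no insertion.** The potential is unchanged, and either $y\notin[b,b']$ or $y=b=b'$. If $y=b=b'$, then $e=0$ and $f(w_\star)=0$. If $y>b'$, then (1) gives
$$\langle w_\star,x-a\rangle\ge y-b,\qquad\langle w_\star,x-a'\rangle\ge y-b'.$$
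Averaging with weights $1-\lambda$ and $\lambda$ gives $\langle w_\star,x-\bar x\rangle\ge e>0$. Hence $f(w_\star)\le0$. The case $y<b$ is symmetric.

**Case 2: $b<y<b'$.** Put
$$g=y-b,\quad g'=b'-y,\quad A=\langle w_\star,x-a\rangle,\quad A'=\langle w_\star,a'-x\rangle .$$
By (1), $A\ge g>0$ and $A'\ge g'>0$. The potential decreases by
$$(g+g')(A+A')-gA-g'A'=gA'+g'A .$$
We have $e=(1-\lambda)g-\lambda g'$ and $\langle w_\star,x-\bar x\rangle=(1-\lambda)A-\lambda A'$. Therefore
$$f(w_\star)=e\big[\lambda(A'-g')-(1-\lambda)(A-g)\big].$$
If $e\ge0$, then $e\le g$, so $f(w_\star)\le gA'$. If $e<0$, then $|e|\le g'$, so $f(w_\star)\le g'A$. Either way, (5) holds.

**Case 3: $b<b'=y$.** Here $e=(1-\lambda)(b'-b)\ge0$. The new entry and its successor have equal labels, so that pair contributes nothing to $P$. By (4),
$$P_{\rm old}-P_{\rm new}=(b'-b)\langle w_\star,a'-\tilde a\rangle=e\langle w_\star,a'-x\rangle .$$
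Adding $\langle w_\star,z\rangle=e\langle w_\star,x-\bar x\rangle$ cancels $x$:
$$P_{\rm old}-P_{\rm new}+\langle w_\star,z\rangle=e(1-\lambda)\langle w_\star,a'-a\rangle\ge e(1-\lambda)(b'-b)=e^2 .$$
This is (5).

**Case 4: $y=b<b'$.** Here $e=-\lambda(b'-b)\le0$, and
$$P_{\rm old}-P_{\rm new}=(b'-b)\langle w_\star,\tilde a-a\rangle=-e\langle w_\star,x-a\rangle .$$
Adding $\langle w_\star,z\rangle$ gives $-e\lambda\langle w_\star,a'-a\rangle\ge e^2$, which is again (5).

It remains to account for extension rounds. Such a round adds one term to $P$, of size at most $|e_t|\,\|w_\star\|_*\Delta\le|e_t|L$. It also increases $b_m-b_0$ by $|e_t|$. This difference never decreases and never exceeds $Y$, so
$$\sum_{t\text{ extension}}|e_t|\le Y.\tag{6}$$
Extensions therefore add at most $YL$ to $P$ in total. Summing (5), and using that $P$ starts at zero and ends nonnegative, proves the lemma. ∎

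## 5. A Perceptron-like Algorithm

> **Algorithm 1: Perceptron for Single Index Models**
>
> Predict arbitrarily in round 1. Start the list with $(x_1,y_1)$ and set $v=0$.
>
> **For** $t=2,3,\dots$
> 1. Receive $x_t$ and set $w_t=\nabla\Phi(v)$.
> 2. Select a bracket using $w_t$. Compute $\bar x_t$ and predict $p_t$ by (3).
> 3. Receive $y_t$.
> 4. If the round is ordinary, set $v\leftarrow v+(y_t-p_t)(x_t-\bar x_t)$.
> 5. Perform the extension or insertion of Section 4.1, if one applies.

### 5.1 Bound on Cumulative Loss

**Theorem 4.** *On every sequence satisfying (1), and in particular for every idealized SIM, Algorithm 1 satisfies*
$$\sum_{t=2}^T(y_t-p_t)^2\le(L+Y)^2\le4L^2\qquad\text{for all }T.$$

*Proof.* Let $S$ be the total loss in ordinary rounds. By Lemma 2, inequality (2) applies to these rounds with $\ell_t=e_t^2$ and $G=\Delta$. Together with Lemma 3, it gives
$$S\le YL+L\sqrt S\le YL+\tfrac12(L^2+S).$$
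Hence $S\le L^2+2YL$. By (6), extension rounds contribute at most $Y^2$. ∎

For labels in $[0,1]$, predicting $1/2$ in the first round adds at most $1/4$.

**Learning rate.** Scaling every update by the same $\eta>0$ scales every $w_t$ by $\eta$. The brackets and predictions do not change, so there is no learning rate to tune.

**Computation.** With the list stored in a balanced tree, round $t$ takes $O(d\log t)$ operations. The list has at most $t$ entries. In the Euclidean case, instances are accessed only through inner products, so the algorithm and the theorem extend to any kernel.

**Form of the predictor.** Each comparison made in selecting a bracket sends larger scores to later entries. Within a bracket, the prediction is nondecreasing in the score. So the hypothesis in round $t$ is a nondecreasing function of $\langle w_t,x\rangle$, as for the Isotron. It need not be Lipschitz.

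**Sparse models.** Let $d\ge3$ and use the $\ell_q$ norm with $q=2\ln d$. The bound becomes $O(\|w_\star\|_1^2\Delta_\infty^2\log d)$, where $\Delta_\infty$ is the $\ell_\infty$ diameter of the data.

### 5.2 Batch Learning and Ordinal Regression

**Corollary 5.** *From $n$ i.i.d. examples of an idealized SIM, one can efficiently compute a predictor with expected squared error at most $4L^2/n$. Here $\Delta$ is the diameter of the support.*

*Proof.* The hypotheses of rounds $2,\dots,n+1$ depend only on the $n$ examples. By Theorem 4, their expected risks sum to at most $4L^2$. Output their average and use convexity of the squared loss. ∎

In ordinal regression, labels are ranks in $\{1,\dots,k\}$. The data have margin $\gamma$ if there are a Euclidean unit vector $w$ and thresholds $\theta_1\le\dots\le\theta_{k-1}$ such that
$$\langle w,x_t\rangle\ge\theta_j+\gamma\ \text{ for }j<y_t,\qquad\langle w,x_t\rangle\le\theta_j-\gamma\ \text{ for }j\ge y_t .$$

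**Corollary 6.** *Suppose that $\|x_t\|_2\le R$, the data have margin $\gamma$, and consecutive thresholds are at least $2\gamma$ apart. The last condition is automatic if every rank occurs. Let $\hat y_t$ be the prediction of Algorithm 1 rounded to a nearest integer. Then*
$$\sum_{t\ge2}|\hat y_t-y_t|\le\sum_{t\ge2}(\hat y_t-y_t)^2\le16R^2/\gamma^2 .$$

*Proof.* If $y_i>y_j$, then
$$\langle w,x_i-x_j\rangle\ge\theta_{y_i-1}-\theta_{y_j}+2\gamma\ge2\gamma(y_i-y_j).$$
So (1) holds for $w/(2\gamma)$, and $L\le R/\gamma$. The rounded error is an integer of size at most $2|e_t|$. Now apply Theorem 4. ∎

## 6. Minimax Bound on Cumulative Loss

Consider instances in the Euclidean unit ball of $\mathbb R^d$, vectors with $\|w_\star\|_2\le B$, and nondecreasing $1$-Lipschitz links with values in $[0,1]$. Let $\mathcal V(d,B)$ be the smallest worst-case expected cumulative loss of a possibly randomized learner, over sequences of any length.

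**Theorem 7.** *For all $d\ge1$ and $B\ge1$, we have $\mathcal V(d,B)=\Theta\big(d\log(1+B^2/d)\big)$.*

### 6.1 Lower Bound

Let $u_0(s)=\min\{1,\max\{0,s+\frac12\}\}$. In each construction below, every label is a fair coin in $\{0,1\}$ given the past and the current instance. Any learner then has expected loss at least $1/4$ per round.

**The case $B^2<16d$.** Present $n=\min\{d,\lfloor4B^2\rfloor\}$ standard basis vectors. Give $w_\star$ independent uniform coordinates $\pm\frac12$ in these directions and zero elsewhere, and use the link $u_0$. The expected loss is at least $n/4$. This has the required order, because $d\ln(1+B^2/d)\le\min\{B^2,d\ln17\}$.

**The case $B^2\ge16d$, $d\ge2$.** Let $n=\lfloor\log_2(B/(2\sqrt d))\rfloor\ge1$. Place $2^n$ consecutive cells of length $2/B$ inside $[0,1/\sqrt d]$. Let $c_1,\dots,c_{d-1}$ be independent uniformly chosen cell centers, and put
$$w_\star=\tfrac B{\sqrt2}(c_1,\dots,c_{d-1},1).$$
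Then $\|w_\star\|_2\le B$. For a cell boundary $c$, the instance $(\mathbf e_i-c\,\mathbf e_d)/\sqrt2$ has score $\frac B2(c_i-c)$, which is at least $\frac12$ in absolute value. Its label under $u_0$ is therefore $\mathbf 1[c_i>c]$. A binary search for each $c_i$ gives $(d-1)n$ fair coins in total.

**The case $B^2\ge16$, $d=1$.** Use the same cells and one random center $c_1$. Take $w_\star=B$ and $u(s)=u_0(s-Bc_1)$. A binary search over cell boundaries gives $n$ fair coins. ∎

When $4B^2$ is an integer and $d\ge4B^2$, the first construction has $L^2=2B^2$ and forces loss $L^2/2$. So the leading term of the bound $(L+1)^2$ in Theorem 4 is optimal within a factor of two.

The rate in Corollary 5 is also optimal. For sample size $n\ge2B^2$, use the uniform distribution on $2n$ basis vectors, independent coordinates $\pm B/\sqrt{2n}$, and the link $u_0$. A test point is unseen with probability at least $\frac12$, so the expected error is at least $B^2/(4n)$.

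### 6.2 Algorithms Achieving the Lower Bound

If $d\ge B^2$, Algorithm 1 has loss $O(B^2)=O(d\log(1+B^2/d))$. For $d<B^2$ we use a different learner, for which we claim no efficiency.

**Reduction to classification.** For each $h=2^{-j}$ with $j\ge2$, consider the intervals in $[0,1]$ that have length $4h$ or $3h$ and endpoints in $h\mathbb Z$. There are at most $2/h$ of them. Each has its own binary classifier.

To predict, start from $[0,1]$ with $h=\frac14$. The classifier of the current interval looks at $x_t$ and removes either the top or the bottom piece of length $h$. When the length reaches $2h$, halve $h$ and continue. The prediction is the limit of these nested intervals.

If $p_t\ne y_t$, exactly one classifier removed $y_t$. We charge it a mistake and update only that classifier. The loss in the round is at most $16h^2$.

The top and bottom pieces of an interval are at least $h$ apart. By (1), some threshold $\theta$ with $|\theta|\le B+1$ separates the true scores of their examples with margin $h/2$. So the vector $U=\frac2h(w_\star,-\theta)$ classifies the corresponding vectors $(x_t,1)$ with margin $1$. It lies in dimension $D=d+1$ and has norm at most $\rho=6B/h$.

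**The classifiers.** Each classifier runs weighted majority (Littlestone and Warmuth, 1994) over homogeneous halfspaces in $\mathbb R^D$, with prior $N(0,(\frac1{20}+\frac{\rho^2}D)I)$. On a charged mistake it halves the weight of every halfspace that erred. After $n$ mistakes, the total weight is at most $(3/4)^n$.

Let $Q=N(U,\frac1{20}I)$. Since $\|(x_t,1)\|_2^2\le2$, Chebyshev's inequality shows that a halfspace drawn from $Q$ errs on each of these examples with probability at most $1/10$. The relative entropy of $Q$ with respect to the prior is at most
$$\kappa=\tfrac D2\ln(1+20\rho^2/D).$$
By Jensen's inequality, the total weight is at least $\exp(-\kappa-\frac n{10}\ln2)$. Comparing the two bounds gives $n\le5\kappa$.

The cumulative loss is therefore at most
$$\sum_h\frac2h\cdot16h^2\cdot\frac{5D}2\ln\Big(1+\frac{720B^2}{Dh^2}\Big)\le80D\sum_hh\Big(\ln\big(1+\tfrac{B^2}d\big)+\ln\tfrac{720}{h^2}\Big).$$
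The sums over $h=2^{-j}$ converge, and $B^2>d$. So this is $O(d\log(1+B^2/d))$, which completes the proof of Theorem 7. ∎

## 7. An Algorithm for Noisy Labels

Theorem 4 relies on exact labels, since one wrong entry in the list can be used many times. For completeness, we show what Lemma 1 gives under noise when combined with defensive forecasting (Vovk et al., 2005).

Let $\|x_t\|_2\le1$, $y_t\in[0,1]$ and $T\ge2$. Define $H(p)\in\mathbb R^{T+1}$ by
$$H_0(p)=1,\qquad H_j(p)=\min\{1,\max\{0,Tp-j+1\}\}\quad(1\le j\le T).$$
Put $q=2\ln(T+1)$. On $\mathbb R^d\times\mathbb R^{T+1}$, use the norm given by $\|(x,c)\|^2=\|x\|_2^2+\|c\|_q^2$. Then we may take $\beta=q$, and
$$\|(x_t,H(p))\|^2\le1+(T+1)^{2/q}\le4 .$$

> **Algorithm 2: Perceptron for Noisy Labels**
>
> Set $v=0$. **For** $t=1,\dots,T$
> 1. Receive $x_t$ and let $\psi(p)=\langle\nabla\Phi(v),(x_t,H(p))\rangle$.
> 2. If $\psi(0)\le0$, predict $0$. Otherwise, if $\psi(1)\ge0$, predict $1$. Otherwise predict a root of $\psi$ in $(0,1)$.
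> 3. Receive $y_t$ and add $z_t=(y_t-p_t)(x_t,H(p_t))$ to $v$.

The function $\psi$ is continuous and piecewise linear with $T$ pieces, so a round takes $O(d+T)$ operations.

**Theorem 8.** *Fix $w_\star$ with $\|w_\star\|_2\le B$ and a nondecreasing $1$-Lipschitz $u:\mathbb R\to[0,1]$. Let $\mu_t=u(\langle w_\star,x_t\rangle)$, and let $\nu_t$ be the mean of $y_t$ given the past and $x_t$. Put*
$$M=B+1,\qquad V=\mathbb E\sum_t(y_t-\mu_t)^2,\qquad C=\mathbb E\sum_t|\nu_t-\mu_t| .$$
*Then Algorithm 2 satisfies*
$$\mathbb E\sum_{t=1}^T(p_t-\mu_t)^2=O\big(M^2\log T+M\sqrt{V\log T}+MC\big).$$

*Proof.* The choice of $p_t$ ensures $(y_t-p_t)\psi(p_t)\le0$. So Lemma 1 applies with $\ell_t=e_t^2$ and $G=2$.

Redefine $u$ outside $[-B,B]$ by continuing it with slope $1$. Choose $\theta_0<\dots<\theta_T$ in $[-M,M]$ with $u(\theta_j)=j/T$. Let $\theta(p)$ linearly interpolate the values $\theta(j/T)=\theta_j$, and write $s_t=\langle w_\star,x_t\rangle$. The vector
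$$W=\big(w_\star,\,-(\theta_0,\ \theta_1-\theta_0,\ \dots,\ \theta_T-\theta_{T-1})\big)$$
has $\|W\|_*\le B+3M\le4M$. It satisfies $\langle W,z_t\rangle=(y_t-p_t)(s_t-\theta(p_t))$, where $|s_t-\theta(p_t)|\le2M$.

We claim that
$$(\mu_t-p_t)(s_t-\theta(p_t))\ge(\mu_t-p_t)^2-3M/T .$$
Take a closed grid cell containing $p_t$. If $\mu_t$ lies outside it, the claim follows by averaging (1) over the two endpoints, as in Case 1 of Lemma 3. Otherwise $|\mu_t-p_t|\le1/T$. The left side is then at least $-2M/T$, and the square is at most $M/T$.

Let $E=\mathbb E\sum_t(p_t-\mu_t)^2$, so that $\mathbb E\sum_te_t^2\le2E+2V$. The factor $s_t-\theta(p_t)$ is determined before $y_t$ is drawn. The claim, Lemma 1 and Jensen's inequality give
$$E-3M-2MC\le\mathbb E\sum_t\langle W,z_t\rangle\le8M\sqrt{2q}\,\big(\sqrt E+\sqrt V\big).$$
Hence $E\le128M^2q+16M\sqrt{2qV}+4MC+6M$. ∎

**Comparison of the two algorithms.** In the noisy model of Kalai and Sastry, $C=0$ and $V\le T$. For fixed $B$, Algorithm 2 then has excess loss $O(\sqrt{T\log T})$. Without noise its bound still grows like $\log T$, while that of Algorithm 1 is constant.

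## 8. Related Work

**Single index models.** The algorithms of Kalai and Sastry (2009), Kakade et al. (2011) and Hu et al. (2025) work with i.i.d. batches. The $\tilde O(\sqrt T)$ bound of Rakhlin et al. (2015) is non-constructive, but it allows arbitrary labels, so Theorem 4 improves on it only for idealized SIMs. In the batch setting, the general bounds of Srebro et al. (2010) give a $1/n$ rate up to logarithmic factors, which Corollary 5 removes.

**Realizable online regression.** Finite bounds were known when either half of the model is given. Helmbold et al. (1999) treat a known link. Kimber and Long (1995) treat smooth functions of one variable by linear interpolation, on which (3) is modeled. Daskalakis and Golowich (2022) and Attias et al. (2023) study general classes without regard to efficiency.

**Ranking.** The use of a self-bounding ranking surrogate that depends on the learner's move comes from Chaudhuri and Tewari (2015). Han (1987) estimated SIMs through ranks, and Van Belle et al. (2011) used constraints of the form (1) in a batch method. Subtracting $\bar x_t$ resembles the centering by $\mathbb E[x\mid\langle w,x\rangle]$ in semiparametric theory (Härdle et al., 1993). The new ingredients here are the reference list and the potential in Lemma 3. The PRank bound of Crammer and Singer (2001) is $(k-1)(R^2+1)/\gamma^2$. Corollary 6 removes the factor $k-1$ under its spacing condition.

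**Calibration.** The connection between SIMs and calibrated multiaccuracy is due to Gopalan et al. (2023) and Gollakota et al. (2023). Okoroafor et al. (2025) obtained $\tilde O(\sqrt T)$ online guarantees of this type. Section 7 follows that approach, and we do not claim its square root rate as new.

## 9. Conclusion

Idealized single index models can be learned online by a parameter-free perceptron-like algorithm, with cumulative loss independent of horizon and dimension. This answers the question of Kalai and Sastry for the idealized model, with a bound that is optimal in high dimension. For $d\ge2$, the lower bound in Theorem 7 uses one fixed link. So not knowing the link costs only a constant factor in the worst case.

Two gaps remain. We do not know the exact leading constant in Theorem 4, nor whether an efficient algorithm can avoid the logarithmic factors in Theorem 8.
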